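# NEARLY OPTIMAL INCREMENTAL SUBGRADIENT METHODS FOR ARBITRARY MONOTONE CONVEX AGGREGATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the saving expected of incremental subgradient methods requires neither an additive objective nor bounded subgradients. Let $f=F(f_1,\dots,f_m)$, where $F$ is any nondecreasing convex function that is $1$-Lipschitz in the maximum norm. If the components $f_i$ are convex and $G$-Lipschitz, an $\epsilon$-minimizer of $f$ over a convex set of radius $D$ can be found with an expected number $O(\kappa^2+m\kappa^{2/3}\log^2(m\kappa))$ of approximate subgradients of single components, where $\kappa=GD/\epsilon$. The ordinary subgradient method uses $O(m\kappa^2)$. Our first term is optimal, and the second is optimal up to its logarithmic factor. Bounds of this order were known only for special $F$. Up to logarithms, the same number of calls yields a Shor-type estimate for arbitrary closed convex components, which involves only their values near the comparison point. We prove that in this case some logarithmic dependence on the dimension is unavoidable.

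**Key words.** nondifferentiable optimization, incremental methods, approximate subgradients, composite optimization, robust optimization, oracle complexity

**AMS subject classifications.** 65K05, 90C25, 90C60

## 1. Introduction.

Consider the problem

$$f_*:=\inf\{f(x):x\in S\}\quad\text{with}\quad f(x):=F(f_1(x),\dots,f_m(x)).\tag{1.1}$$

Here $m\ge2$, the *components* $f_i:\mathbb R^n\to\mathbb R\cup\{\infty\}$ are closed proper convex, and $S$ is a closed convex set with $0\in S\subset B_D:=\{x:|x|\le D\}$. The *aggregator* $F:\mathbb R^m\to\mathbb R$ is convex, nondecreasing in each variable, and normalized by

$$|F(t)-F(t')|\le\max_i|t_i-t_i'|.\tag{1.2}$$

We put $f(x):=\infty$ if some $f_i(x)=\infty$. Examples of $F$ are the mean, the maximum, and the distributionally robust objective $F(t)=\sup_{p\in\mathcal P}\langle p,t\rangle$, where $\mathcal P$ is any nonempty set of probability vectors.

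The set $S$ and the function $F$ are known. The components are given by an *oracle* with error $\eta\ge0$. If $x\in\operatorname{dom}f_i$, a *call* $(i,x)$ returns a pair $(v,g)$ such that

$$v\ge f_i(x)-\eta\quad\text{and}\quad f_i(\cdot)\ge v+\langle g,\cdot-x\rangle,\tag{1.3}$$

so that $g$ is an $\eta$-subgradient. Otherwise it returns a unit vector $a$ with $\langle a,\cdot-x\rangle\le0$ on $\operatorname{dom}f_i$. The answer is a fixed Borel function of $(i,x)$. We measure work by the number of calls, as is natural in Lagrangian relaxation, where each call solves a subproblem.

For $G$-Lipschitz components, the ordinary subgradient method reaches accuracy $\epsilon$ in $O(\kappa^2)$ iterations of $m$ calls each, where $\kappa:=GD/\epsilon$. Incremental methods [NeB01, Kiw04] aim to make one call worth one such iteration. Their classical theory has two restrictions. First, it concerns sums. Extensions with nearly optimal complexity exist only for particular aggregators [CJJS21, ACJJS21, CaH22]. Second, its efficiency estimates involve bounds on all the subgradients encountered. The ordinary method with Shor's scaling needs no such bounds: for finite $f$ and any $u\in S$, it reaches the value $\max_{u+B_r}f$ in $O(D^2/r^2)$ exact iterations; see [Nes84] and [Kiw04, sect. 7.2]. Kiwiel [Kiw04, sect. 1] points out that his scaled stepsizes do not carry over to incremental methods.

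We remove both restrictions. For Lipschitz components and *every* aggregator, Theorem 5.2 gives an $\epsilon$-solution after an expected number

$$O\big(\kappa^2+m\kappa^{2/3}\log^2(m\kappa)\big)\tag{1.4}$$

of calls. Thus, at high accuracy, problem (1.1) takes no more calls, up to a constant factor, than the worst-case minimization of a single component. For arbitrary components, Theorem 6.3 gives a point $\hat x\in S$ with

$$f(\hat x)\le F\Big(\sup_{u+B_r}f_1,\dots,\sup_{u+B_r}f_m\Big)+\epsilon\tag{1.5}$$

for every $u\in S$ at which these suprema exceed the values $f_i(u)$ by at most $\epsilon$ on average. Its cost is (1.4) with $\kappa:=D/r$, up to logarithms. No growth condition is imposed outside $u+B_r$.

A subgradient of $f$ combines those of the components with weights that depend on all $m$ current values. We never estimate these weights. Instead, a master problem proposes a point and a level for each component. A logarithmic barrier ensures that each violated level yields a definite gain, whatever $F$ is. Violations are sought by sampling. Those that remain are recorded during occasional full passes, and later calls compensate for them.

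Section 2 contains three auxiliary lemmas. A method for coupled feasibility problems is stated in section 3 and analyzed in section 4. Sections 5 and 6 derive (1.4) and (1.5) from it, and section 7 gives a lower bound.

We write $P_C$ and $d_C$ for the Euclidean projection onto and distance from a set $C$, and $s_+:=\max\{s,0\}$. All constants implied by $O(\cdot)$ are absolute.

## 2. Technical preliminaries.

The first lemma is standard.

**LEMMA 2.1.** *Let $\varphi$ and $\chi$ be proper convex functions, and let $\bar y$ minimize $\varphi+\chi$ with a finite value. If $\varphi$ is differentiable at $\bar y$, then*

$$(\varphi+\chi)(y)-(\varphi+\chi)(\bar y)\ge\varphi(y)-\varphi(\bar y)-\langle\nabla\varphi(\bar y),y-\bar y\rangle\quad\forall y.$$

*Proof.* Optimality gives $-\nabla\varphi(\bar y)\in\partial\chi(\bar y)$. ∎

The second is a multiplicative weights estimate (cf. [AHK12]). For an integer $W\ge1$ and $q\in\mathbb R^m_+$, let

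$$Z(q):=\sum_{i=1}^m e^{q_i/(16W)},\qquad p_i(q):=\frac1{2m}+\frac{e^{q_i/(16W)}}{2Z(q)}.\tag{2.1}$$

**LEMMA 2.2.** *Start from $q=0$, and repeatedly replace $q$ by $q'$, where $q_i':=(q_i+16J_i-5)_+$ for some numbers $J_i\in[0,W]$ with $\sum_ip_i(q)J_i\le1/16$. Then at all times*

$$\max_iq_i\le\bar q:=16W\ln\big(m(1+16W)\big).$$

*Proof.* Put $\bar W:=16W$. Since $e^s\le1+2s$ on $[0,1]$ and $e^{q_i/\bar W}\le2Z(q)p_i(q)$,

$$\sum_ie^{(q_i+16J_i)/\bar W}\le Z(q)\Big(1+\frac{64}{\bar W}\sum_ip_i(q)J_i\Big)\le e^{4/\bar W}Z(q).$$

Hence $Z(q')\le m+e^{-1/\bar W}Z(q)\le m+\bar WZ(q)/(1+\bar W)$. Induction gives $Z(q)\le m(1+\bar W)$. ∎

The third says that a random point is unlikely to lie just inside a convex set.

**LEMMA 2.3.** *Let $C\subset\mathbb R^{n+1}$ be closed and convex, let $y$ be uniformly distributed in a ball of radius $1$, and let $\theta>0$. The probability that $y\in C$ but $y+B_\theta\not\subset C$ is at most $(n+1)\theta$.*

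*Proof.* Let $C'$ be the intersection of $C$ with the ball. The event implies that $y$ lies in $C'$ within distance $\theta$ of its boundary. The inner parallel sets of $C'$ are convex subsets of the ball, so their surface areas do not exceed that of the ball. By the coarea formula, this layer has volume at most $\theta$ times the surface area of the ball. That area is $n+1$ times the volume of the ball. ∎

## 3. An incremental method for coupled feasibility problems.

### 3.1. The problem.

Let $\rho\ge1$, and let $R\ge\max\{\rho,2\}$ be a power of $2$. We are given a compact convex set $X\subset B_\rho\times[-R,R]^m$, possibly empty. We seek

$$(x,t)\in X\quad\text{such that}\quad(x,t_i)\in C_i,\quad i=1\colon m,\tag{3.1}$$

where the sets $C_i\subset\mathbb R^{n+1}$ are closed and convex, and $C_i+(\{0\}\times\mathbb R_+)\subset C_i$. Later they will be epigraphs.

*Assumption* 3.1. The following hold for each $i$.

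(i) A point $(x_i^\circ,0)\in C_i$ with $|x_i^\circ|\le\rho$ is known.

(ii) There is $\Lambda_i\ge0$ such that $s\ge-\Lambda_i$ whenever $(x,s)\in C_i$ and $|x|\le\rho$. We put $\Lambda:=\sum_i\Lambda_i$. These numbers need not be known.

(iii) A *test* for $C_i$ is available. It is a fixed Borel map that either *accepts* a point $y\in\mathbb R^{n+1}$, in which case $y\in C_i$, or *rejects* it and returns a unit vector $a$ whose last coordinate is nonpositive.

**DEFINITION 3.2.** *A point $(u,t^*)\in X$ is* deep *if $\langle a,y-(u,t_i^*)\rangle\ge21$ whenever the test for $C_i$ rejects a point $y$ with the vector $a$.*

Only $x$ is confined to a Euclidean ball of radius $\rho$. Treating (3.1) as a Euclidean problem in $(x,t)$ would multiply the squared radius by $m$, which is the factor we want to save.

We fix the parameters

$$W:=\lceil\rho^{2/3}\rceil,\quad\mathcal G:=\{1,2,4,\dots,R\},\quad L:=1+\log_2R,\quad H:=\rho^2+mLW\ln(2R+1).\tag{3.2}$$

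For $\alpha\in[0,1]$, let $\tilde\alpha:=\max\{\alpha,1/R\}$, and let $\Gamma(\alpha)$ be the least element of $\mathcal G$ that is at least $1/\tilde\alpha$. Then

$$1\le\tilde\alpha\,\Gamma(\alpha)<2,\qquad|(\tilde\alpha-\alpha)s|\le2\quad\text{if }|s|\le2R.\tag{3.3}$$

### 3.2. Probes and cuts.

Let $(z,t)\in X$ and $y_i:=(z,t_i)$. A *probe* of $C_i$ with *offset* $\xi\in B_8\subset\mathbb R^{n+1}$ and *limit* $l\le W$ is a short run of the relaxation method [MoS54] with unit steps. Starting from $d_0:=0$, it tests $y_i+\xi-d_j$. After a rejection with vector $a_j$, it sets $d_{j+1}:=d_j+a_j$. It ends at the first acceptance or after $l$ rejections. Let $J$ be the number of rejections, and let $d:=d_J$.

If $J\ge1$ and $d\ne0$, write $d/|d|=(e,-\alpha)$, where $\alpha\in[0,1]$. The probe then produces the *cut*

$$\ell(x):=t_i+\big(2\sqrt J+\langle e,x-z\rangle\big)/\tilde\alpha\tag{3.4}$$

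of *class* $\Gamma:=\Gamma(\alpha)$.

**LEMMA 3.3.** *Suppose a probe has $J\ge1$.*

(i) *If $d\ne0$, then $\ell$ is $\Gamma$-Lipschitz and $\ell(z)\ge t_i+\Gamma\sqrt J$.*

(ii) *If $(u,t^*)$ is deep, then $d\neq0$ and $\ell(u)\le t_i^*-1$.*

*Proof.* (i) This follows from (3.3).

(ii) Let $y^*:=(u,t_i^*)$. Since $|\xi|\le8$, each rejection gives $\langle a_j,y_i-y^*\rangle\ge13+\langle a_j,d_j\rangle$. Sum these inequalities and use $\sum_{j<J}\langle a_j,d_j\rangle=\frac12(|d|^2-J)$ to get

$$\langle d,y_i-y^*\rangle\ge\tfrac12|d|^2+\tfrac{25}2J\ge5\sqrt J\,|d|.$$

The first inequality shows that $d\ne0$. Dividing by $|d|$ gives $\alpha(t_i^*-t_i)\ge5\sqrt J+\langle e,u-z\rangle$. By (3.3), $\tilde\alpha(t_i^*-t_i)\ge3\sqrt J+\langle e,u-z\rangle$. Thus $t_i^*-\ell(u)\ge\sqrt J/\tilde\alpha\ge1$. ∎

### 3.3. The master problem.

For each $i$ and each $\Gamma\in\mathcal G$ we keep a model $h_{i\Gamma}$, which initially is the constant $-R-1$. Adding a cut $\ell$ of class $\Gamma$ for $C_i$ replaces $h_{i\Gamma}$ by $\max\{h_{i\Gamma},\ell\}$. Thus $h_{i\Gamma}$ is convex and $\Gamma$-Lipschitz. The *master problem* is

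$$\Phi_*:=\inf_X\Phi,\qquad\Phi(x,t):=\lambda|x|^2-W\sum_{i=1}^m\sum_{\Gamma\in\mathcal G}\ln\big(t_i-h_{i\Gamma}(x)\big),\tag{3.5}$$

where $\lambda:=H/\rho^2\ge1$ and $-\ln s:=\infty$ for $s\le0$. If $\Phi_*<\infty$, the infimum is attained, and $(z,t)$ denotes the solution of least norm.

The next lemma is the reason why the aggregator does not matter. Its estimates are independent of the shape of $X$.

**LEMMA 3.4.** (i) *We always have $\Phi_*\ge-H$. If a deep point exists, then $\Phi_*\le H$.*

(ii) *If adding any number of cuts changes $\Phi_*$ and $z$ to $\Phi_*'<\infty$ and $z'$, then $\Phi_*'-\Phi_*\ge\lambda|z'-z|^2$.*

(iii) *Adding the cut of a probe that starts from the master solution and has $J$ rejections increases $\Phi_*$ by at least $J/4$.*

*Proof.* (i) On $X$, the arguments of all the logarithms are at most $2R+1$. At a deep point they are at least $1$, by Lemma 3.3(ii).

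(ii) Adding cuts can only increase $\Phi$, so apply Lemma 2.1 with $\varphi:=\lambda|x|^2$.

(iii) Let $h:=h_{i\Gamma}$ be the affected model before the change, and let $\sigma:=t_i-h(z)>0$. We may assume that the new problem has a finite value $\Phi_*'$, attained at $(z',t')$. If $|z'-z|\ge\sqrt J/2$, use (ii). Otherwise Lemma 3.3(i) gives

$$\ell(z')-h(z')\ge\ell(z)-h(z)-2\Gamma|z'-z|\ge\sigma.$$

Write $t_i'-h(z')=\theta\sigma$. The corresponding argument in the new objective is positive and at most $(\theta-1)\sigma$. Hence $\theta>1$ and

$$\Phi_*'\ge\Phi(z',t')+W\ln\frac\theta{\theta-1},\tag{3.6}$$

where $\Phi$ is the old objective.

In the old problem, replace the term $-W\ln(t_i-h(x))$ by $-W\ln s$, where $s$ is a new variable subject to the convex constraint $s\le t_i-h(x)$. This problem is solved by $(z,t,\sigma)$. Apply Lemma 2.1 with $\varphi:=\lambda|x|^2-W\ln s$ at the point $(z',t',\theta\sigma)$ to obtain

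$$\Phi(z',t')-\Phi_*\ge W(\theta-1-\ln\theta).$$

Together with (3.6), this yields $\Phi_*'-\Phi_*\ge W[\theta-1-\ln(\theta-1)]\ge W\ge J$. ∎

### 3.4. Statement of the method.

Given a tolerance $\delta\in(0,1]$ and $\bar q$ of Lemma 2.2, let

$$A:=\lceil\bar q\rceil+16W+1,\qquad\gamma:=1+1/A,\qquad K:=A\lceil\log_2(2/\delta)\rceil.\tag{3.7}$$

For each $i$ the method keeps a *debt* $b_i\in\mathbb R^{n+1}$, a counter $q_i\ge0$, and a finite set $V_i\subset C_i$. The latter defines the inner approximation

$$\hat C_i:=\operatorname{conv}V_i+(\{0\}\times\mathbb R_+)\subset C_i.$$

The master problem is solved again after each cut, and $y_i:=(z,t_i)$ always refers to its current solution. The method stops with the answer *no* as soon as $\Phi_*>H$, or a cut is requested from a probe with $d=0$.

**ALGORITHM 3.5.**

*Step* 0 (*initialization*). Set $b_i:=0$, $q_i:=0$, and $V_i:=\{(x_i^\circ,0)\}$ for all $i$. Set $k:=0$ and solve (3.5).

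*Step* 1 (*covering*). While $d_{\hat C_i}(y_i)>8W$ for some $i$, take the least such $i$ and probe $C_i$ with offset $0$ and limit $1$. If $y_i$ is accepted, add it to $V_i$. Otherwise add the cut.

*Step* 2 (*offsets*). Draw $\zeta$ uniformly from $B_1\subset\mathbb R^{n+1}$. Set $\xi_i:=\zeta-P_{B_7}b_i$ for all $i$, and $p:=p(q)$. By *probe $i$* we now mean the probe of $C_i$ with offset $\xi_i$ and limit $W$. Let $J_i$ denote its number of rejections, whether or not it is run, and let $Q:=\sum_ip_iJ_i$.

*Step* 3 (*sampling*). Draw $j$ from the distribution $p$ and run probe $j$.

*Step* 4 (*full pass*). With probability $1/m$, independently of the past, run all $m$ probes. If this is done and $Q\le1/16$, *record* the pass as follows.

(a) Set $(z^k,t^k):=(z,t)$. For each $i$, let $w_i^k$ be the point accepted by probe $i$, or $P_{\hat C_i}y_i$ if there is none.

(b) For each $i$, set $b_i:=\gamma(b_i+w_i^k-y_i)$ and $q_i:=(q_i+16J_i-5)_+$.

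(c) Increase $k$ by $1$. If $k=K$, stop and return

$$(\bar z,\bar t):=\sum_{l=0}^{K-1}\mu_l(z^l,t^l),\qquad\mu_l:=\frac{\gamma^{K-l}}{(A+1)(\gamma^K-1)}.\tag{3.8}$$

*Step* 5 (*cut*). If $J_j\ge1$, add the cut of probe $j$. Go to Step 1.

The weights $\mu_l$ are positive and sum to $1$, so $(\bar z,\bar t)\in X$.

*Remark* 3.6. Several ingredients have well-known relatives. Problem (3.5) combines the projection of level methods [LNN95] with the barrier of analytic center methods [GoV02], but it has one logarithm per component and class, rather than one per cut. Sampling violated constraints more often goes back to [Cla95]. The debts are a form of error feedback (cf. [SCJ18]). The balance between $W$ and $\rho^2/W^2$ that gives the exponent $2/3$ is the one found in width reduction [CKMST11] and ball acceleration [CJJS21].

## 4. Analysis of the method.

### 4.1. The cost of covering.

A small change in $z$ may be accompanied by large changes in the levels $t_i$. Step 1 protects the debts against such changes. We first show that it is cheap.

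**LEMMA 4.1.** (i) *Steps* 1 *and* 3 *produce at most $9H$ rejections in total.*

(ii) *Step* 1 *produces at most $2\Lambda/W+4mLW$ acceptances in total.*

*Proof.* (i) Each probe of these steps that has a rejection, except possibly the last one, leads to a cut after which $\Phi_*\le H$. By Lemma 3.4(i), (iii), such probes have at most $8H$ rejections altogether. The last one has at most $W\le H$.

(ii) Introduce an anchor $\hat z$, initially the first master point $z$. Reset it to $z$ whenever a new master solution with $\Phi_*\le H$ has $|z-\hat z|>W$. By Lemma 3.4(i), (ii), the squared lengths of the moves of $\hat z$ sum to at most $2H/\lambda=2\rho^2$. Each move is longer than $W$, so their lengths sum to at most $2\rho^2/W$. Define

$$U_{i\Gamma}:=\min\{|x-\hat z|+s/\Gamma:(x,s)\in V_i\},\qquad\Gamma\in\mathcal G.$$

This number starts at $2\rho$ or less and never falls below $-\Lambda_i/\Gamma$. It increases only when the anchor moves, and by at most $2\rho^2/W$ in total.

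Suppose Step 1 accepts $y_i=(z,t_i)$. Since $d_{\hat C_i}(y_i)>8W$, there is a unit vector $(e,\alpha)$ with $\langle(e,\alpha),y-y_i\rangle>8W$ for all $y\in\hat C_i$. We have $\alpha\ge0$ because $\hat C_i$ contains upward rays. Hence, by (3.3), all previous points $(x,s)\in V_i$ satisfy

$$|x-z|+\tilde\alpha(s-t_i)>8W-2\ge6W.$$

Let $\Gamma:=\Gamma(\alpha)$. Multiplying by $1/(\tilde\alpha\Gamma)\in(\frac12,1]$, we get $|x-z|+(s-t_i)/\Gamma>3W$. Since $|z-\hat z|\le W$, it follows that $U_{i\Gamma}>t_i/\Gamma+2W$ before $y_i$ is added. Afterward $U_{i\Gamma}\le t_i/\Gamma+W$.

Thus each acceptance decreases some $U_{i\Gamma}$ by more than $W$. The number of acceptances is therefore at most

$$\frac1W\sum_{i,\Gamma}\Big(2\rho+\frac{\Lambda_i}\Gamma+\frac{2\rho^2}W\Big)\le\frac{2\Lambda}W+4mLW,$$

because $\rho\le W^2$ and $\rho^2\le W^3$. ∎

### 4.2. Weighted averages.

Different components accept different points. The debts force the averages of these points to agree with the average of the master solutions.

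**LEMMA 4.2.** *Suppose the method returns $(\bar z,\bar t)$. Let $\bar y_i:=(\bar z,\bar t_i)$ and $\bar w_i:=\sum_k\mu_kw_i^k$. Then the following hold for each $i$.*

(i) *$\bar w_i\in C_i$ and $|\bar w_i-\bar y_i|\le\delta$.*

(ii) *Some recorded pass $k$ has $J_i=0$ and $\mu_k\ge1/(3A)$.*

*Proof.* (i) All points $w_i^k$ lie in $C_i$, and hence so does $\bar w_i$. In a recorded pass,

$$|w_i^k-y_i-\xi_i|\le16J_i.\tag{4.1}$$

Indeed, if probe $i$ accepts a point, the left side is at most $J_i$. Otherwise $J_i=W$, and Step 1 bounds the left side by $8W+8$.

We claim that $|b_i|\le q_i+7$ at all times. If this holds before a recorded pass, then $|b_i-P_{B_7}b_i|\le q_i$. By (4.1), the definition of $\xi_i$, and Lemma 2.2,

$$|b_i+w_i^k-y_i|\le q_i+16J_i+1\le A.\tag{4.2}$$

Multiplication by $\gamma$ therefore adds at most $1$ to this norm. So the new debt has norm at most $q_i+16J_i+2\le(q_i+16J_i-5)_++7$, which proves the claim.

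By (4.2), the final debt has norm at most $A+1$. By Step 4(b), it equals

$$\sum_{k=0}^{K-1}\gamma^{K-k}\big(w_i^k-(z^k,t_i^k)\big)=(A+1)(\gamma^K-1)(\bar w_i-\bar y_i).$$

Since $\gamma^A\ge2$, we have $\gamma^K-1\ge2/\delta-1\ge1/\delta$, and (i) follows.

(ii) If $J_i\ge1$ in each of the first $A$ recorded passes, then $q_i$ reaches $11A>\bar q$, contrary to Lemma 2.2. For $k<A$ we have $\mu_k\ge\gamma^{-A}/(A+1)\ge1/(3A)$, since $A\ge17$. ∎

### 4.3. Efficiency.

**THEOREM 4.3.** *Under Assumption* 3.1*, Algorithm* 3.5 *has the following properties.*

(i) *It answers* no *only if there is no deep point.*

(ii) *Any point that it returns lies in $X$ and satisfies $d_{C_i}(\bar z,\bar t_i)\le\delta$ for all $i$.*

(iii) *Whether or not a deep point exists, the expected number of tests is*

$$O\big(\rho^2+\Lambda\rho^{-2/3}+m\rho^{2/3}\log^2(mR/\delta)\big).$$

(iv) *There is an absolute constant $c_0$ such that, for $\delta:=(mnR)^{-c_0}$, the method either answers* no *or solves* (3.1) *exactly, with probability at least $1/2$.*

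*Proof.* Assertion (i) follows from Lemmas 3.3(ii) and 3.4(i), and (ii) follows from Lemma 4.2(i).

(iii) Let $\tau$ be the number of executions of Step 2. Condition on the history up to the end of one such execution, which determines $Q$. Step 3 then has $Q$ rejections in expectation. If $Q\le1/16$, Step 4 records a pass with probability $1/m$. Summing over iterations and using Lemma 4.1(i), we find

$$\mathbb E\sum Q\le9H,\qquad\mathbb E\,\#\{\text{iterations with }Q\le1/16\}\le mK.$$

Consequently,

$$\mathbb E\tau\le mK+144H.\tag{4.3}$$

A probe makes at most $J+1$ tests. In conditional expectation, Step 3 thus makes at most $1+Q$ tests. Step 4 makes at most $\frac1m\sum_i(1+J_i)\le1+2Q$, since $p_i\ge1/(2m)$. Adding the tests of Step 1 from Lemma 4.1, we obtain $O(H+mK+\Lambda/W)$ tests in expectation. Now use (3.2), (3.7), and $A=O(W\log(mR))$.

(iv) Call an iteration *bad* if, for some $i$, the point $y_i+\xi_i$ lies in $C_i$ but the ball of radius $3A\delta$ about it does not. Given the history before Step 2, this point is uniform in a unit ball. By Lemma 2.3 and (4.3), a bad iteration occurs with probability at most

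$$3Am(n+1)(mK+144H)\,\delta.$$

Both $A$ and $H$ are bounded by fixed polynomials in $mR$, and $K\le A(2+\log_2(1/\delta))$. Hence this probability is at most $1/2$ if $c_0$ is large enough.

Suppose no iteration is bad and a point is returned. Fix $i$ and take $k$ from Lemma 4.2(ii). In that pass $w_i^k=y_i+\xi_i$, so $w_i^k+B_{3A\delta}\subset C_i$. Convexity gives $\bar w_i+B_\delta\subset C_i$, and Lemma 4.2(i) gives $\bar y_i\in C_i$. ∎

## 5. Efficiency in the Lipschitz case.

We return to problem (1.1). Its assumptions are preserved if we change the unit of length, change the common unit of the values of $f_i$ and $F$, or subtract constants from the $f_i$ and translate $F$ accordingly. Suppose the units are such that $\eta\le1$. For a target level $c$, let

$$C_i:=\{(x,s):f_i(x)\le s+1\},\qquad X_c:=\{(x,t)\in S\times[-R,R]^m:F(t)\le c\}.\tag{5.1}$$

A point $(x,s)$ is tested for $C_i$ by the single call $(i,x)$. If the oracle returns a separating vector $a$, we reject with $(a,0)$. If it returns $(v,g)$ with $v>s$, we reject with $(g,-1)/(1+|g|^2)^{1/2}$. Otherwise we accept.

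**LEMMA 5.1.** *These tests satisfy Assumption* 3.1(iii)*. A point $(u,t^*)\in X_c$ is deep if $(u,t_i^*)+B_{21}\subset\operatorname{epi}f_i$ for all $i$.*

*Proof.* Acceptance gives $f_i(x)\le v+1\le s+1$. If $y$ is rejected with the vector $a$, then $\langle a,y'-y\rangle\le0$ for all $y'\in\operatorname{epi}f_i$. Take $y':=(u,t_i^*)+21a$. ∎

**THEOREM 5.2.** *Suppose each $f_i$ is finite and $G$-Lipschitz on $B_{2D}$. Let $0<\epsilon\le GD$, $\eta\le\epsilon/100$, and $\kappa:=GD/\epsilon$. For every aggregator $F$ and every dimension $n$, a randomized method finds, with probability $1$, a point $\hat x\in S$ with $f(\hat x)\le f_*+\epsilon$. Its expected number of calls is*

$$O\big(\kappa^2+m\kappa^{2/3}\log^2(m\kappa)\big).$$

*Proof.* Call each component at $0$, and subtract constants so that all the returned values are $0$. Then $0\le f_i(0)\le\eta$. By (1.2), $f$ is $G$-Lipschitz on $S$, and it has a minimizer $u$ there. We maintain numbers $c_\pm$ and a point $\hat x\in S$ with

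$$c_-\le f_*\le f(\hat x)\le c_+,$$

starting from $c_\pm:=F(0)\pm GD$ and $\hat x:=0$.

While $c_+-c_->\epsilon$, perform the following stage. Take $\upsilon:=(c_+-c_-)/99$ as the unit of value and $\upsilon/G$ as the unit of length. In these units $\eta\le1$, the Lipschitz constant is $1$, and $S\subset B_\rho$ with $\rho:=GD/\upsilon\in[49,99\kappa]$. Assumption 3.1 holds for (5.1) with $x_i^\circ:=0$ and $\Lambda_i:=\rho+1$. Let $R$ be the least power of $2$ with $R\ge\rho+31$. Run Algorithm 3.5 on $X_c$ with $c:=c_-+63$ and $\delta:=1$.

Let $t_i^*:=f_i(u)+30$. Then $|t_i^*|\le R$ and $F(t^*)\le f_*+30$. Since $21\sqrt2<30$, the ball $(u,t_i^*)+B_{21}$ lies in $\operatorname{epi}f_i$. By Lemma 5.1 and Theorem 4.3(i), the answer *no* implies $f_*+30>c$. In this case we increase $c_-$ by $33$.

If a point is returned, Theorem 4.3(ii) gives $f_i(\bar z)\le\bar t_i+1+\sqrt2$ for all $i$. Hence $f(\bar z)\le c+3$. In this case we set $\hat x:=\bar z$ and $c_+:=c_-+66$.

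Each stage multiplies $c_+-c_-$ by $2/3$, so the successive values of $\rho$ grow geometrically. By Theorem 4.3(iii), a stage takes $O(\rho^2+m\rho^{2/3}\log^2(m\rho))$ calls in expectation. Summing over the stages proves the bound. ∎

*Remark* 5.3.

(i) In sufficiently large dimension, every randomized method needs $\Omega(\kappa^2)$ calls for a single component [NeY83]. For $F=\max$ it needs $\Omega(m\kappa^{2/3})$ calls, even with an exact oracle [CJJS21, Thm. 3 and Table 1]. Thus Theorem 5.2 is optimal over the class of all aggregators, up to the logarithmic factor in its second term. Up to that factor, no aggregator is harder than the maximum.

(ii) For $F=\max$ and exact oracles, [ACJJS21, Thm. 4] gives $O([\kappa^2+m(\kappa\log m)^{2/3}]\log^2\kappa)$ evaluations, improving on [CJJS21]. Bounds of the same order up to logarithms are given in [CaH22] for uncertainty sets $\mathcal P$ defined by groups or by $f$-divergences. These methods use gradient estimators built for the particular aggregator, and they leave unstructured sets $\mathcal P$ open. Theorem 5.2 covers all such sets. It also removes the logarithms from the term $\kappa^2$ for the maximum.

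(iii) Our estimates concern oracle calls only. The convex master problems are assumed to be solved exactly, and their cost depends on $S$ and $F$. For their special aggregators, the methods in (ii) do much less arithmetic per call.

## 6. Efficiency without Lipschitz constants.

The components may now be arbitrary closed proper convex functions. Fix $r\in(0,D]$ and $\epsilon>0$. Following [Kiw04, eq. (7.15)], but separately for each component, let

$$\omega_i(u):=\sup_{u+B_r}f_i,\qquad\omega(u):=(\omega_1(u),\dots,\omega_m(u)).$$

**DEFINITION 6.1.** *A point $u\in S$ is* regular *if all $\omega_i(u)$ are finite and*

$$\frac1m\sum_{i=1}^m\big[\omega_i(u)-f_i(u)\big]\le\epsilon.$$

If the components are finite near $u$, then $u$ is regular for all sufficiently small $r$.

### 6.1. Scaled incremental steps.

To apply Theorem 4.3, we must first find rough ranges for the levels. Choose units in which $r=21$ and $\epsilon=24$, and assume $\eta\le1$. Let $\rho\ge21$ be the value of $D$ in these units, let $W:=\lceil\rho^{2/3}\rceil$, and put $\underline f_i:=\inf_{B_\rho}f_i$.

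Starting from $x:=0$, make $W$ cycles through the components. A visit to component $i$ repeats the following step until the stepsizes used in that visit sum to $1/\rho$. Make the call $(i,x)$. If it returns $(v,g)$, set

$$x:=P_S(x-\nu g),\qquad\nu:=\min\{\nu_{\rm rem},1/|g|\},\tag{6.1}$$

where $\nu_{\rm rem}$ is the unused part of $1/\rho$. If it returns a separating vector $a$, set $x:=P_S(x-a)$ and count the stepsize as $\nu:=0$. Let $v_i$ be the least value returned for component $i$, and let $x_i^\circ$ be the point at which it was returned.

**LEMMA 6.2.** *Suppose $u$ is regular. Then*

$$\sum_i\big[\omega_i(u)-\underline f_i\big]\le4m\rho.\tag{6.2}$$

*The above procedure makes $O(\rho^2+mW)$ calls. The numbers $\Lambda_i:=v_i+1-\underline f_i$ are nonnegative and satisfy*

$$\Lambda:=\sum_i\Lambda_i\le\rho^{7/3}+5m\rho.\tag{6.3}$$

*Proof.* Write $\omega_i:=\omega_i(u)$ and $\Delta_i:=\omega_i-f_i(u)$. The function $f_i$ has a subgradient at $u$, and its norm is at most $\Delta_i/21$. Hence

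$$\omega_i-\underline f_i\le\Delta_i(1+2\rho/21)\le\rho\Delta_i/7.$$

Since $\sum_i\Delta_i\le24m$, this gives (6.2).

Maximizing the minorant in (1.3) over $u+B_{21}$ yields $\langle g,x-u\rangle\ge v-\omega_i+21|g|$. Similarly, a separating vector satisfies $\langle a,x-u\rangle\ge21$. Thus a step from $x$ to $x'$ whose length before projection is $s\le1$ obeys

$$|x'-u|^2\le|x-u|^2-2\nu(v-\omega_i)-41s,$$

where the middle term is absent for a separating step. Sum over any initial segment of the procedure. The stepsizes of each component add up to at most $W/\rho$, so (6.2) gives

$$41\sum s+2\sum\nu\,(v+1-\underline f_i)\le\rho^2+\frac{2W}\rho\sum_i(\omega_i+1-\underline f_i)\le\rho^2+10mW.\tag{6.4}$$

All terms on the left are nonnegative by (1.3). Every step of a visit except the last has $s=1$, so (6.4) proves termination and bounds the number of calls. For the completed procedure, the left side is at least $2W\Lambda/\rho$, which gives (6.3). ∎

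### 6.2. A Shor-type estimate.

**THEOREM 6.3.** *Let $D$, $r$, and $\epsilon$ be given, with $\kappa:=D/r\ge1$ and $\eta\le\epsilon/100$. Suppose a regular point exists. For every aggregator $F$, a randomized method finds, with probability $1$, a point $\hat x\in S$ such that*

$$f(\hat x)\le F(\omega(u))+\epsilon\quad\text{for every regular }u.$$

*Its expected number of calls is*

$$O\Big(\big[\kappa^2+m\kappa^{2/3}\log^2(mn\kappa)\big]\log(m\kappa)\Big).$$

*Proof.* Use the units of section 6.1, so that $\rho=21\kappa$ and $\eta\le1$. Run the procedure of that section, and subtract constants so that all $v_i=0$. Assumption 3.1 then holds for (5.1), with $x_i^\circ$ and $\Lambda_i$ as in Lemma 6.2. Let $R$ be the least power of $2$ with $R\ge\rho^{7/3}+6m\rho$.

For a regular $u$, put $t_i^*:=\omega_i(u)+21$. Since $\underline f_i=1-\Lambda_i$, (6.2) gives $-\Lambda\le t_i^*\le4m\rho+22$. Hence $|t_i^*|\le R$ by (6.3). By Lemma 5.1, $(u,t^*)$ is a deep point of $X_c$ whenever $c\ge F(t^*)$.

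To *examine* a level $c$, run Algorithm 3.5 on $X_c$ with $\delta:=(mnR)^{-c_0}$. If it answers *no*, the examination ends, and

$$c<F(t^*)\le F(\omega(u))+21\quad\text{for every regular }u.\tag{6.5}$$

If it returns $(\bar z,\bar t)$, call all the components at $\bar z$. If they all return values $\tilde v_i$ and $F(\tilde v)\le c+1$, the examination ends with a point satisfying

$$f(\bar z)\le c+2.\tag{6.6}$$

Otherwise repeat the run independently. An exact solution of (3.1) has $\tilde v_i\le f_i(\bar z)\le\bar t_i+1$, so it passes this check. By Theorem 4.3(iv), each run ends the examination with probability at least $1/2$. By Theorem 4.3(iii) and (6.3), an examination therefore takes

$$O\big(\kappa^2+m\kappa^{2/3}\log^2(mn\kappa)\big)$$

calls in expectation.

Set $c_\pm:=F(0)\pm R$. By (1.2), $c_-\le F(t^*)\le c_+$ for every regular $u$, so examining $c_+$ produces a point. Now bisect: examine the midpoint, and let it replace $c_-$ in case (6.5) and $c_+$ in case (6.6). After $O(\log R)$ examinations we have $c_+-c_-\le1$. The point $\hat x$ found for $c_+$ then satisfies

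$$f(\hat x)\le c_++2\le c_-+3\le F(\omega(u))+24$$

for every regular $u$. Since $\epsilon=24$ and $\log R=O(\log(m\kappa))$, the theorem follows. ∎

*Remark* 6.4.

(i) Suppose the components are $G$-Lipschitz only on the ball of radius $r=\epsilon/G$ about some $u\in S$. Then $f(\hat x)\le f(u)+2\epsilon$, with the count (1.4) up to logarithms. If $F$ is the mean, the same inequality holds for every regular $u$. In that case only the average local variation matters, and its distribution among the components need not be known.

(ii) Theorem 6.3 is a componentwise counterpart of [Nes84, Lem. 1] and [Kiw04, Lem. 7.8 and Thm. 7.9]. We have $F(\omega(u))\ge\sup_{u+B_r}f$, with equality for $F=\max$. The theorem uses no coercivity, no subgradient bound along the iterates (cf. [Kiw04, sects. 9.3–9.4]), and no global growth condition (cf. the stochastic results of [Gri19, KoM26]). The point $u$ need not be optimal. On the other hand, our method is more elaborate than a stepsize rule for the cyclic iteration of [Kiw04].

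(iii) Each component may carry its own constraint through its domain, known only by separation. The point $\hat x$ satisfies all these constraints exactly.

## 7. A lower bound.

Unlike Theorem 5.2, Theorem 6.3 involves the dimension. We now show that it must, for every aggregator. The proof adapts the randomly assigned chain of [CJJS21, sect. 5], with links that allow geometric decay.

**THEOREM 7.1.** *Let $\kappa:=D/r\ge64$ and $n\ge m^2\kappa^{20}$, and fix any $F$ and $\epsilon$. Suppose a randomized method makes at most $N$ calls and, on every instance with $S=B_D$, $\eta=0$, and a regular point, finds a point of $\operatorname{dom}f$ with probability at least $1/2$. Then*

$$N\ge2^{-10}\,m\min\{\kappa^2,(\kappa\ln n)^{2/3}\}.$$

*Proof.* Take $r=1$, and put

$$k:=\Big\lfloor\tfrac1{16}\min\{\kappa^2,(\kappa\ln n)^{2/3}\}\Big\rfloor\ge1,\quad M:=\frac\kappa{2\sqrt k}\ge2,\quad\beta:=1-\frac1M,\quad\theta:=\frac{M\beta^k}{4k}.$$

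It suffices to rule out $N\le mk/32$.

Choose $k$ disjoint blocks of $\lfloor n/k\rfloor$ coordinates. Let $x_{[j]}$ be a uniformly chosen coordinate of $x$ in block $j$, and let $x_{[0]}:=2M$. *Link* $j$ is the inequality

$$\beta x_{[j-1]}-x_{[j]}\le3\theta,\qquad j=1\colon k.$$

Assign each link to a uniformly chosen component, its *owner*. All these choices are independent. Let $f_i$ be the indicator function of the set of points in $B_{2\kappa}$ that satisfy the links owned by $i$. Outside $B_{2\kappa}$ the oracle returns $x/|x|$. Inside, it returns the unit normal of the first violated link of $i$, or $(0,0)$ if there is none.

Let $u_{[j]}:=2M$ for all $j$, with the other coordinates zero. Then $|u|=\kappa$, and $u+B_1$ satisfies all the links. So $u$ is regular. Every $x\in\operatorname{dom}f$ satisfies

$$x_{[k]}\ge2M\beta^k-3k\theta>\theta.\tag{7.1}$$

Fix the random seed of the method, and run it against a modified oracle. This oracle *discloses* link $j$ at the first call to its owner that follows the disclosure of link $j-1$ (link $0$ is disclosed at the start). It answers as if only the disclosed links existed, including one disclosed by the current call. Given the history, the coordinates of the undisclosed links are uniform in their blocks. The owner of the next link is uniform among the components not called since the last disclosure.

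A call preceded by fewer than $m/2$ calls since the last disclosure discloses a link with probability at most $2/m$. There are at most $2N/m$ other disclosures. Thus the expected number of disclosures is at most $4N/m\le k/8$, and all links are disclosed with probability at most $1/8$.

Call a query or output point *lucky* if it lies in $B_{2\kappa}$ and has $|x_{[j]}|>\theta$ for some link $j$ not previously disclosed. A point of $B_{2\kappa}$ has at most $4\kappa^2/\theta^2$ coordinates of absolute value exceeding $\theta$. Moreover, $\beta^k\ge4^{-k/M}$ and $k/M=2k^{3/2}/\kappa\le(\ln n)/32$, so $\theta^{-2}\le4k^2\sqrt n$. Since $N+1\le m\kappa^2$ and $k\le\kappa^2/16$, a lucky point occurs with probability at most

$$(N+1)\frac{4\kappa^2}{\theta^2}\cdot\frac{2k}n\le\frac{32m\kappa^4k^3}{\sqrt n}\le\frac18.$$

Suppose no point is lucky. If $j$ links were disclosed before a call at a point of $B_{2\kappa}$, then links $j+2,\dots,k$ hold at that point. Link $j+1$ is either disclosed by this call or owned by another component. Hence the modified and true oracles give the same answers throughout the run. If link $k$ also remains undisclosed, the output is not in $\operatorname{dom}f$, by (7.1).

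The probability of success on the random instance is therefore at most $1/4$ for every seed. Averaging over the seed contradicts the hypothesis. ∎

*Remark* 7.2.

(i) By Markov's inequality, the bound also holds, with a smaller constant, for the expected number of calls of any method with the guarantee of Theorem 6.3. The exact powers of the logarithms in Theorems 5.2 and 6.3 remain open.

(ii) If $\ln n\ge\kappa^2$, the lower bound has order $m\kappa^2$, which is the cost of the ordinary method with Shor's scaling. Thus, for arbitrary closed convex components, no dimension-free incremental method can improve on that order. The difficulty noted in [Kiw04] is real in this sense, but Theorem 6.3 shows that in $\mathbb R^n$ it costs only logarithmic factors.
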